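# On the acceleration of gradient methods when the Hessian has spectral gaps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a $C^2$ function on a Hilbert space when, at every point, the spectrum of the Hessian lies in a known union of $m$ intervals with largest endpoint $L$. The intervals and the gaps each span at least a factor 2. Nothing is assumed about the eigenspaces, which may move, or about the modulus of continuity of the Hessian. We show that the usual accelerated rates can be reached with $L$ replaced by $L\prod_i(\log G_i)^2/G_i$, where $G_i$ is the ratio of the endpoints of the $i$-th gap, up to a factor $C^m$ with $C$ absolute. For convex and for strongly convex functions this is optimal, up to such a factor, among deterministic first-order methods in high dimension, already on quadratics. In the convex case the outputs converge in norm to the nearest minimizer, when one exists.

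## Introduction

Let $f$ be a $C^2$ function on a real Hilbert space $\mathcal H$, which we can access only through its gradient. We are interested in the number of gradients needed to solve
$$\min_{x\in\mathcal H} f(x).$$

When the spectrum of $\nabla^2 f$ lies in $[0,L]$, Nesterov's method [19] and its proximal version FISTA [5] have an error $O(L/n^2)$ after $n$ iterations. Chambolle and Dossal [9] showed that a change of the over-relaxation parameters also makes the iterates converge weakly. Their choice gives an error $o(1/n^2)$ [2], and weak convergence is now known for the classical parameters too [6, 14]. On this class of functions the rate cannot be improved, either in the worst case [18] or asymptotically [13].

The experiments of [9] show, however, that the best parameters depend on the problem. For quadratic functions this dependence is understood: what matters is the whole spectrum, and not only its endpoints. In the inpainting example of [9], for instance, the Hessian of the data term has only the eigenvalues 0 and 1. Conjugate gradients exploit such gaps and can be much faster than Nesterov's method. We ask whether this gain survives when $f$ is not quadratic.

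The positive results that we know are either local or require more structure. Rates computed from the shape of the spectrum hold near a solution, by linearization [3, 11]. Oymak [20] obtains a logarithmic dependence on one gap, under assumptions relative to a fixed splitting of the space. The closest work is that of Kelner, Marsden, Sharan, Sidford, Valiant and Yuan [15]. They treat sums of $m$ non-interacting strongly convex functions on fixed, unknown, orthogonal subspaces. They prove that the complexity is the product of the square roots of the $m$ condition numbers, up to logarithmic factors.

We show that no decomposition is needed. Assume only that the spectrum of $\nabla^2f(x)$ lies, for every $x$, in a known set $[\mu_1,L_1]\cup\dots\cup[\mu_m,L_m]$ whose intervals and gaps span at least a factor 2. Put
$$G_i=\frac{\mu_{i+1}}{L_i},\qquad \Lambda=L_m\prod_{i=1}^{m-1}\frac{(\log G_i)^2}{G_i}. \tag{1}$$
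For fixed $m$, the optimal deterministic complexity in high dimension is of order $\sqrt{\Lambda/\mu_1}\,\log(1/\varepsilon)$ if $\mu_1>0$. If $\mu_1=0$, the optimal error is of order $\Lambda/n^2$ for large $n$. Thus a gap of ratio $G$ costs a factor $\log G$ instead of $\sqrt G$, as it does for quadratics. The power of each logarithm is exact.

The proof has two main ingredients. Hadamard's global inversion theorem turns the pointwise gap into an inequality between the gradients at any two points. This inequality then allows us to double a displacement repeatedly, with one proximal correction after each doubling, without leaving the valley of the function. Alternating long and short steps goes back to the ravine method of Gelfand and Tsetlin [10], and nesting one loop per scale is the strategy of [15]. The doubling argument and its consequence, Theorem 2, appear to be new.

The first section fixes the notation. The second states the upper bounds and treats a single interval with known tools. The third shows how to cross a gap. The fourth proves the lower bounds, and the last gives examples and the limits of the result.

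## 1 Notation and definitions

We fix a set $E=\bigcup_{i=1}^m[\mu_i,L_i]$ such that
$$L_1>0,\qquad \mu_1\ge -L_1,\qquad L_i\ge2\mu_i\quad(i\le m),\qquad \mu_{i+1}\ge 2L_i\quad(i<m). \tag{2}$$
We write $\mu=\mu_1$, $L=L_m$, and $\kappa_i=L_i/\mu_i$ when $\mu_i>0$. With the notation (1),
$$\sqrt{\Lambda/L_1}=\prod_{i=1}^{m-1}\sqrt{\kappa_{i+1}}\,\log G_i. \tag{3}$$
Our standing assumption is

**(S)** $f\in C^2(\mathcal H)$, and the spectrum of $\nabla^2f(x)$ is contained in $E$ for every $x\in\mathcal H$.

All methods are deterministic and may depend on $E$. Their *cost* is the number of evaluations of $\nabla f$. The letter $C$ denotes absolute constants, which may change from line to line.

For $s>0$, let $\mathcal F_s$ be the set of functions
$$F=f+\tfrac{s-\mu}{2}\|\cdot\|^2+\ell,\qquad \ell\text{ a known continuous affine function}.$$
If $F\in\mathcal F_s$ and $s'\ge s$, then $F+\frac{s'-s}2\|\cdot-y\|^2\in\mathcal F_{s'}$ for every $y$. Each $F\in\mathcal F_s$ is $s$-strongly convex. Denoting its minimizer by $x_F$, we have
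$$\frac s2\|x-x_F\|^2\le F(x)-F(x_F)\le\frac1{2s}\|\nabla F(x)\|^2. \tag{4}$$

A *solver at level $s$* is a method which, given $F\in\mathcal F_s$ and $y\in\mathcal H$, returns $x$ with
$$\|\nabla F(x)\|\le\frac s2\|y-x_F\|. \tag{5}$$
By (4), it also halves the distance to $x_F$. We let $N(s)\ge1$ be the least integer bounding the cost of some solver at level $s$, uniformly in $F$, $y$ and in $f$ satisfying (S).

Finally, set $\sigma=10^{-3}$. We say that $x$ is a *$\lambda$-step for $F$ from $y$* if
$$x=y-\lambda(\nabla F(x)+r)\quad\text{with}\quad\|r\|\le\sigma\|\nabla F(x)\|. \tag{6}$$
This is a proximal step with relative error, as in [17]. It satisfies
$$\langle\nabla F(x),y-x\rangle\ge(1-\sigma)\lambda\|\nabla F(x)\|^2. \tag{7}$$
Since $F$ is convex and $\langle\nabla F(x),x-x_F\rangle\ge0$, it follows that
$$F(x)\le F(y),\qquad(1-\sigma)\lambda\|\nabla F(x)\|\le\|y-x_F\|. \tag{8}$$

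## 2 Accelerated rates with a clustered spectrum

All our upper bounds come from the following estimate.

**Theorem 1.** *Under (2) and (S), for every $0<s\le L_1/2$,*
$$N(s)\le C^m\sqrt{\Lambda/s}.$$

The proof is constructive and is completed in Section 3. We first give the consequences, according to the sign of $\mu$.

**Corollary 1.** *Suppose $\mu>0$ and let $x^*$ be the minimizer of $f$. For $0<\varepsilon\le1/2$, a point $x$ with $\|x-x^*\|\le\varepsilon\|x_0-x^*\|$ can be computed at cost at most*
$$C^m\sqrt{\frac\Lambda\mu}\,\log\frac1\varepsilon=C^m\Big(\prod_{i\le m}\sqrt{\kappa_i}\Big)\Big(\prod_{i<m}\log G_i\Big)\log\frac1\varepsilon .$$

*Proof.* Since $f\in\mathcal F_\mu$, it suffices to run the solver at level $\mu$ a total of $\lceil\log_2(1/\varepsilon)\rceil$ times. ∎

**Corollary 2.** *Suppose $\mu=0$ and that $f$ has a minimizer. Let $x^*$ be the minimizer nearest to $x_0$, and $R=\|x_0-x^*\|$. There is a method, which does not use $R$, whose output $x_n$ after at most $n$ evaluations converges in norm to $x^*$. For $n\ge C^m\sqrt{\Lambda/L_1}$ it satisfies*
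$$f(x_n)-f(x^*)\le C^m\frac{\Lambda R^2}{n^2},\qquad\|\nabla f(x_n)\|\le C^m\frac{\Lambda R}{n^2}.$$
*Moreover $f(x_n)-f(x^*)=o(1/n^2)$.*

*Proof.* For $j\ge1$ let $s_j=4^{-j}L_1$, and let $z_j$ minimize $F_j=f+\frac{s_j}2\|\cdot-x_0\|^2$. By the classical theory of Tikhonov regularization [4], $\|z_j-x_0\|\le R$ and $z_j\to x^*$ in norm.

Put $v_0=x_0$ and obtain $v_j$ by applying the solver to $F_j$ from $v_{j-1}$. The numbers $d_j=\|v_{j-1}-z_j\|$ satisfy $d_1\le R$ and
$$d_{j+1}\le d_j/2+\|z_{j+1}-z_j\|.$$
Hence $d_j\le4R$ and $d_j\to0$, so that $\|v_j-x^*\|\le4R$ and $v_j\to x^*$. By (5) and convexity,
$$\|\nabla f(v_j)\|\le\frac{s_jd_j}2+s_j\|v_j-x_0\|\le5s_jR,\qquad f(v_j)-f(x^*)\le5s_jR\,\|v_j-x^*\|.$$
With $A=C^m\sqrt{\Lambda/L_1}$ as in Theorem 1, the point $v_j$ is available after at most $2^{j+1}A$ evaluations. For $n\ge4A$, output $x_n=v_j$ for the largest $j$ such that $2^{j+1}A\le n$. Then $s_j\le16A^2L_1/n^2$, which gives all the claims. ∎

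**Corollary 3.** *Suppose $\mu<0$ and $\Delta=f(x_0)-\inf f<\infty$. A point $x$ with $\|\nabla f(x)\|\le\varepsilon$ can be computed at cost at most*
$$C^m\sqrt{\Lambda/|\mu|}\,\big(1+|\mu|\Delta/\varepsilon^2\big).$$

This is the rate of [7] for weakly convex functions, with $\Lambda$ in place of $L$.

*Proof.* Let $s=|\mu|/2$. From the current point $y$, apply the solver to $F=f+\frac{3s}2\|\cdot-y\|^2\in\mathcal F_s$. Call the result $x$, and put $d=\|y-x_F\|$. By (4) and (5),
$$f(x)\le F(x)\le F(x_F)+\frac{sd^2}8\le f(y)-\frac{3sd^2}8,\qquad\|\nabla f(x)\|\le\frac{sd}2+3s\cdot\frac{3d}2=5sd.$$
So each iteration that ends with $\|\nabla f(x)\|>\varepsilon$ decreases $f$ by at least $3\varepsilon^2/(200s)$. Theorem 1 bounds the cost of one iteration. ∎

To prove Theorem 1 we build solvers at lower and lower levels, starting from $L$. Each solver uses those already built to compute proximal steps.

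**Lemma 1.** *Let $F\in\mathcal F_s$ and $0<\lambda\le1/s$. A $\lambda$-step from any point, and the gradient at its endpoint, can be computed at cost $13N(s+1/\lambda)$.*

*Proof.* Let $\Phi=F+\frac1{2\lambda}\|\cdot-y\|^2$ and $d=\|y-x_\Phi\|$. Run the solver at level $s+1/\lambda\le2/\lambda$ twelve times, starting from $y$. The result $x$ satisfies $\|x-x_\Phi\|\le2^{-12}d$ and $\|\nabla\Phi(x)\|\le2^{-11}d/\lambda$. In particular $d\le2\|x-y\|$. The equation in (6) holds with $r=-\nabla\Phi(x)$, and
$$\|r\|\le2^{-10}\|x-y\|/\lambda\le2^{-10}\big(\|\nabla F(x)\|+\|r\|\big).$$
Thus $\|r\|\le\|\nabla F(x)\|/1023$. ∎

The next estimate does not use the gaps. It combines the accelerated proximal method of Güler [12], in the inexact form of Monteiro and Svaiter [17], with the recursive regularization of [1, 16]. We include the proof because no logarithm may be lost here.

**Proposition 1.** *If $0<s\le\bar s/2$, then $N(s)\le C\sqrt{\bar s/s}\;N(\bar s)$.*

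*Proof.* We first show that
$$N(s)\le N(s')+C\sqrt{\bar s/s}\;N(\bar s)\qquad\text{whenever } s\le\bar s/2\text{ and }s<s'\le4s. \tag{9}$$
Let $F\in\mathcal F_s$, $\lambda=1/(\bar s-s)$ and $t_n=(n+1)/2$. Start from $x_0=u_0=y$. For $n\ge1$, let $x_n$ be a $\lambda$-step from
$$y_{n-1}=(1-1/t_n)x_{n-1}+u_{n-1}/t_n,$$
and put $g_n=\nabla F(x_n)$ and $u_n=u_{n-1}-\lambda t_ng_n$. With $w_n=F(x_n)-F(x_F)$, convexity and (7) give
$$\begin{aligned}t_n^2w_n-(t_n^2-t_n)w_{n-1}&\le t_n\langle g_n,\,t_n(x_n-y_{n-1})+u_{n-1}-x_F\rangle\\&\le t_n\langle g_n,u_{n-1}-x_F\rangle-\tfrac\lambda2t_n^2\|g_n\|^2\\&=\tfrac1{2\lambda}\big(\|u_{n-1}-x_F\|^2-\|u_n-x_F\|^2\big).\end{aligned}$$
Since $t_1=1$ and $t_n^2-t_n\le t_{n-1}^2$, summation yields $w_n\le2\|y-x_F\|^2/(\lambda n^2)$. For $n=\lceil26\sqrt{\bar s/s}\,\rceil$, (4) then gives
$$\|x_n-x_F\|\le\|y-x_F\|/13.$$

Now let $\Phi=F+\frac{s'-s}2\|\cdot-x_n\|^2$ and $d=\|x_n-x_\Phi\|$. From $\Phi(x_\Phi)\le\Phi(x_F)$ and $F(x_\Phi)\ge F(x_F)$ we get $d\le\|x_n-x_F\|$. One run of the solver at level $s'$, applied to $\Phi$ from $x_n$, returns $x$ with $\|\nabla\Phi(x)\|\le2sd$ and $\|x-x_n\|\le3d/2$. Therefore
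$$\|\nabla F(x)\|\le2sd+3s\cdot\frac{3d}2\le\frac s2\|y-x_F\|.$$
Together with Lemma 1, this proves (9).

Finally, join $s$ to $\bar s$ by a geometric progression with ratio in $[2,4]$, and add the inequalities (9) for consecutive terms. The factors $\sqrt{\bar s/s}$ form a geometric series. ∎

## 3 Crossing a spectral gap

In this section we show that, across a gap, the square root in Proposition 1 can be replaced by a logarithm.

**Theorem 2.** *Let $s>0$ and $b\ge2^{19}s$. If $E+(s-\mu)$ does not meet the interval $(3s,b)$, then*
$$N(s)\le C\log(b/s)\;N(s+b/4).$$

The set $E+(s-\mu)$ contains the spectra of the Hessians of all $F\in\mathcal F_s$. Two remarks explain the proof.

1. Proximal steps of size about $1/b$ reduce the gradient quickly until they reach the floor of a valley. Further progress then requires a step of size about $1/s$.
2. The Hessian at the current point does not control the function over such a distance. We therefore reach that size by about $\log_2(b/s)$ doublings, and return to the floor after each one.

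Until the end of the proof of Theorem 2, we fix $F\in\mathcal F_s$ and set
$$a=3s,\qquad\lambda=4/b,\qquad K=\text{the largest integer such that }2^Ka\lambda\le1/10.$$
We have $T:=1/(a\lambda)\ge2^{15}$. The function $\log_2T/\sqrt T$ decreases on this range, so
$$K\sqrt{a\lambda}\le1/10. \tag{10}$$

The gap is used only through the following inequality.

**Lemma 2.** *For all $x,y\in\mathcal H$,*
$$\langle\nabla F(x)-\nabla F(y),x-y\rangle\le\frac1b\|\nabla F(x)-\nabla F(y)\|^2+a\|x-y\|^2. \tag{11}$$

*Proof.* We use the Hadamard–Lévy theorem (see [21]): if a $C^1$ map between Banach spaces has an invertible derivative everywhere, with uniformly bounded inverse, then it is a diffeomorphism onto the target space.

Let $\Psi(x)=\nabla F(x)-\frac{a+b}2x$. Its derivative is self-adjoint and has no spectrum in $(-\rho,\rho)$, where $\rho=(b-a)/2$. Hence $\|D\Psi(x)^{-1}\|\le1/\rho$ for all $x$. So $\Psi^{-1}$ is defined on the whole space and is $1/\rho$-Lipschitz.

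With $h=\nabla F(x)-\nabla F(y)$ and $e=x-y$, this reads $\|h-\frac{a+b}2e\|\ge\rho\|e\|$. Squaring gives
$$(a+b)\langle h,e\rangle\le\|h\|^2+ab\|e\|^2,$$
which implies (11). ∎

Given $x\in\mathcal H$, define
$$D(e)=F(x+e)-F(x)-\langle\nabla F(x),e\rangle\ge0.$$
Up to a translation of the variable, $D$ belongs to $\mathcal F_s$, so Lemma 1 applies to it. The next lemma is the heart of the proof.

**Lemma 3.** *Suppose $\lambda D(e_0)\le\|e_0\|^2/100$. For $k=1,\dots,K$, let $e_k$ be a $\lambda$-step for $D$ from $2e_{k-1}$. Then*
$$\|2^{-K}e_K-e_0\|\le\tfrac12\|e_0\|,\qquad D(e_K)\le D(e_0)+\tfrac94\,a\,4^K\|e_0\|^2.$$

*Proof.* Let $h_k=\nabla D(e_k)$ and $p_k=2e_{k-1}-e_k$, so that $e_k-e_{k-1}=(e_k-p_k)/2$. By Lemma 2, (7) and (6),
$$\langle h_k,e_k\rangle\le\tfrac\lambda4\|h_k\|^2+a\|e_k\|^2,\qquad\langle h_k,p_k\rangle\ge(1-\sigma)\lambda\|h_k\|^2,\qquad\|p_k\|\le(1+\sigma)\lambda\|h_k\|.$$
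By convexity,
$$D(e_k)-D(e_{k-1})\le\tfrac12\langle h_k,e_k-p_k\rangle\le\frac a2\|e_k\|^2-\Big(\frac38-\frac\sigma2\Big)\lambda\|h_k\|^2\le\frac a2\|e_k\|^2-\frac{\|p_k\|^2}{4\lambda}.$$
Let $M=\max_{0\le k\le K}2^{-k}\|e_k\|$. Summing, we obtain for $1\le k\le K$
$$D(e_k)+\frac{\|p_k\|^2}{4\lambda}\le D(e_0)+a\,4^kM^2. \tag{12}$$
Since $D\ge0$, it follows that $\|p_k\|\le\|e_0\|/5+2^{k+1}\sqrt{a\lambda}\,M$. Using (10),
$$\|2^{-k}e_k-e_0\|=\Big\|\sum_{j=1}^k2^{-j}p_j\Big\|\le\frac{\|e_0\|}5+2K\sqrt{a\lambda}\,M\le\frac{\|e_0\|+M}5. \tag{13}$$
Thus $M\le\|e_0\|+(\|e_0\|+M)/5$, that is, $M\le\frac32\|e_0\|$. Substituting this in (13) and (12) gives both claims. ∎

The hypothesis of Lemma 3 holds as soon as a proximal step fails to reduce the gradient.

**Lemma 4.** *Let $x^+$ be a $\lambda$-step for $F$ from $x$, and suppose $\|\nabla F(x^+)\|\ge(1-\sigma)\|\nabla F(x)\|$. Then $K$ further $\lambda$-steps produce a point $x'$ with*
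$$F(x')\le F(x)-\frac{\|\nabla F(x)\|^2}{250\,s}.$$

*Proof.* Write $g=\nabla F(x)$, $g^+=\nabla F(x^+)$, $e_0=x^+-x=-\lambda(g^++r)$ and $\zeta=\|e_0\|/\lambda$. We have $\zeta\ge(1-\sigma)\|g^+\|\ge(1-\sigma)^2\|g\|$, hence
$$\|g\|\le(1+3\sigma)\zeta,\qquad\|r\|\le2\sigma\zeta.$$
By monotonicity of $\nabla F$,
$$\langle g,e_0\rangle\le\langle g^+,e_0\rangle=-\lambda\zeta^2-\langle r,e_0\rangle\le-(1-2\sigma)\lambda\zeta^2.$$
Consequently
$$D(e_0)\le\langle g^+-g,e_0\rangle\le5\sigma\lambda\zeta^2=\frac{\|e_0\|^2}{200\lambda},$$
and Lemma 3 applies. Put $x'=x+e_K$ and $\tau=2^K\lambda$, so that $1/20<a\tau\le1/10$. Then
$$F(x')-F(x)=\langle g,e_K\rangle+D(e_K)\le\tau\zeta^2\Big(-(1-2\sigma)+\frac{1+3\sigma}2+5\sigma+\frac9{40}\Big)\le-\frac{\tau\zeta^2}4.$$
Since $\tau>1/(60s)$ and $240(1+3\sigma)^2<250$, the lemma follows. ∎

*Proof of Theorem 2.* Let $J$ be the least integer with $(1-\sigma)^{J-1}\le s\lambda/4=s/b$. Both $J$ and $K$ are at most $C\log(b/s)$. A *round* starts from a point $z$ and produces two points $x$ and $z'$ as follows.

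- From $z_0=z$, take successive $\lambda$-steps $z_1,z_2,\dots$ for $F$, with gradients $g_1,g_2,\dots$
- Let $k$ be the first index in $\{1,\dots,J-1\}$ with $\|g_{k+1}\|\ge(1-\sigma)\|g_k\|$. If there is none, let $k=J$. Put $x=z_k$.
- If $k<J$, let $z'$ be the point given by Lemma 4 with $x^+=z_{k+1}$. If $k=J$, let $z'=x$.

By Lemma 1, a round costs at most $C\log(b/s)N(s+b/4)$. Write $w=F-F(x_F)$ and $d=\|z-x_F\|$. We claim that
$$\|\nabla F(x)\|^2\le250\,s\,w(z),\qquad w(z')\le\frac{124}{125}\,w(z),\qquad w(z')\le Csd^2. \tag{14}$$
In both cases below, the definition of $k$ and (8) give
$$\|g_j\|\le(1-\sigma)^{j-1}\|g_1\|\quad(1\le j\le k),\qquad\lambda\|g_1\|\le2d. \tag{15}$$

Suppose $k=J$. Then $\|\nabla F(x)\|\le sd/2$. By (4), $\|\nabla F(x)\|^2\le s\,w(z)/2$ and $w(z')\le sd^2/8\le w(z)/4$. So (14) holds.

Suppose $k<J$. Lemma 4 gives
$$0\le w(z')\le w(x)-\frac{\|\nabla F(x)\|^2}{250s}.$$
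Thus $\|\nabla F(x)\|^2\le250\,s\,w(x)$ and, by (4), $w(z')\le\frac{124}{125}w(x)$. Since $w(x)\le w(z)$ by (8), the first two inequalities of (14) follow. For the third, apply Lemma 2 to $x$ and $x_F$:
$$w(x)\le\langle\nabla F(x),x-x_F\rangle\le\frac{250s}b\,w(x)+3s\|x-x_F\|^2.$$
Hence $w(z')\le w(x)\le6s\|x-x_F\|^2$. Moreover, by (15),
$$\|x-z\|\le(1+\sigma)\lambda\sum_{j\le k}\|g_j\|\le\frac{2(1+\sigma)}\sigma\,d.$$
This proves (14).

Now start from $y$ and repeat rounds, each from the point $z'$ of the previous one. After the first round, $w\le Cs\|y-x_F\|^2$. After an absolute number of further rounds, $w\le s\|y-x_F\|^2/1000$. By the first inequality of (14), the point $x$ of the next round satisfies (5). ∎

*Proof of Theorem 1.* The Hessians of $F\in\mathcal F_L$ have spectrum in $[L,3L]$. So a gradient step of size $1/(2L)$ halves the distance to $x_F$, and three such steps give (5). Thus $N(L)\le3$.

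We claim that for $i<m$,
$$N(L_i)\le C\sqrt{\kappa_{i+1}}\,(\log G_i)\,N(L_{i+1}). \tag{16}$$
If $G_i<2^{19}$, this follows from Proposition 1, because $L_{i+1}/L_i=G_i\kappa_{i+1}$ and $G_i\ge2$.

Otherwise, take $s=L_i$ and $b=\mu_{i+1}$. By (2), $0\le s-\mu\le2s$, so $E+(s-\mu)$ does not meet $(3s,b)$. Theorem 2 gives $N(L_i)\le C(\log G_i)N(s+b/4)$. Since $b/4\le s+b/4\le b/2$, Proposition 1 gives $N(s+b/4)\le C\sqrt{\kappa_{i+1}}\,N(L_{i+1})$. This proves (16).

Multiplying these inequalities and using (3), we get $N(L_1)\le C^m\sqrt{\Lambda/L_1}$. A last application of Proposition 1, with $\bar s=L_1$, ends the proof. ∎

## 4 Optimality of the rates

We now show that Corollaries 1 and 2 are sharp up to a factor $C^m$, already for quadratic functions.

**Theorem 3.** *Assume (2), $\mu\ge0$, $n\ge1$ and $\dim\mathcal H\ge3n+2$. Consider a deterministic method which starts from $x_0$, evaluates $f$ and $\nabla f$ at $n$ points, and outputs $x_n$. There is a quadratic function $f$ satisfying (S), with a unique minimizer $x^*$ and $\|x_0-x^*\|=1$, such that:*

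1. *if $\mu>0$, then $\|x_n-x^*\|\ge\exp\big(-4^mn\sqrt{\mu/\Lambda}\,\big)$;*
2. *if $\mu=0$ and $n\ge\sqrt{\Lambda/L_1}$, then $f(x_n)-f(x^*)\ge\Lambda/(16^{m+1}n^2)$.*

The reduction to polynomials by an adaptively chosen isometry is classical [8, 18], and Green functions are used for the same purpose in [15]. The following estimate gives the exact logarithmic factors.

**Lemma 5.** *Let $\mu>0$. If $p$ is a polynomial of degree at most $n$ with $|p|\le1$ on $E$, then $\log|p(0)|\le4^mn\sqrt{\mu/\Lambda}$.*

*Proof.* The Green function of $\mathbb C\setminus[\mu_i,L_i]$ with pole at infinity is
$$\gamma_i(z)=\operatorname{arccosh}\frac{|z-\mu_i|+|z-L_i|}{L_i-\mu_i}.$$
For $|z|\le\mu_i$, since $\kappa_i\ge2$,
$$\gamma_i(z)\le\operatorname{arccosh}\Big(1+\frac4{\kappa_i-1}\Big)\le\sqrt{\frac8{\kappa_i-1}}\le\frac4{\sqrt{\kappa_i}}.$$
For $|z|=\mu_{i+1}$, the argument of $\operatorname{arccosh}$ is at least $G_i$, so $\gamma_i(z)\ge\log G_i$.

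Let $M_i$ be the maximum of $\max(0,\log|p|)$ on the disc $|z|\le\mu_i$. The Bernstein–Walsh inequality $\log|p|\le n\gamma_m$ gives $M_m\le4n/\sqrt{\kappa_m}$. For $i<m$, the function
$$\log|p|-\frac{M_{i+1}}{\log G_i}\,\gamma_i$$
is subharmonic in $\{|z|<\mu_{i+1}\}\setminus[\mu_i,L_i]$ and nonpositive on its boundary. By the maximum principle,
$$M_i\le\frac{4M_{i+1}}{\sqrt{\kappa_i}\,\log G_i}.$$
Multiply these inequalities and use $\log|p(0)|\le M_1$. ∎

*Proof of Theorem 3.* We may take $x_0=0$. Suppose first $\mu>0$, and put $\delta=\exp(-4^mn\sqrt{\mu/\Lambda})$. Let $\mathcal P$ be the set of real polynomials of degree at most $n$ with $p(0)=1$. By Lemma 5, $\max_Ep^2\ge\delta^2$ for all $p\in\mathcal P$.

The integral $\int p^2d\nu$ is convex in $p$ and linear in $\nu$, and the probability measures on $E$ form a weak-* compact convex set. By the minimax theorem, one of them satisfies
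$$\int p^2\,d\nu\ge\delta^2\qquad\text{for all }p\in\mathcal P. \tag{17}$$
Only $2n$ moments of $\nu$ are involved. By Carathéodory's theorem we may therefore assume that $\nu$ has $d\le2n+1$ atoms, and (17) forces $d>n$.

On $L^2(\nu)$, let $A$ be multiplication by the variable, let $\xi$ be the constant function 1, and set
$$q(v)=\tfrac12\langle A(v-\xi),v-\xi\rangle,\qquad V_j=\operatorname{span}(A\xi,\dots,A^j\xi),\qquad V_0=\{0\}.$$
Then $\nabla q(V_{j-1})\subset V_j$, and (17) says that $\operatorname{dist}(\xi,V_n)\ge\delta$. Choose an orthonormal basis $\phi_1,\dots,\phi_d$ whose first $j$ vectors span $V_j$, for each $j\le n$. For a linear isometry $U:L^2(\nu)\to\mathcal H$, put
$$f(x)=q(U^*x)+\frac L2\|x-UU^*x\|^2.$$
This function satisfies (S). Its unique minimizer is $x^*=U\xi$, which has norm 1.

We choose the unit vectors $u_j=U\phi_j$ while the method runs. When the $j$-th query $y_j$ is made, take $u_j$ orthogonal to $y_1,\dots,y_j$ and to $u_1,\dots,u_{j-1}$. All later $u_i$ will also be orthogonal to $y_j$. Hence $U^*y_j\in V_{j-1}$, and both $f(y_j)$ and $\nabla f(y_j)$ are determined by $y_j,u_1,\dots,u_j$.

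Once $x_n$ is output, complete the orthonormal family with $u_{n+1},\dots,u_d$ orthogonal to all queries and to $x_n$. This is possible because $\dim\mathcal H\ge d+n+1$. Then $U^*x_n\in V_n$, and
$$\|x_n-x^*\|\ge\|U^*x_n-\xi\|\ge\delta.$$

If $\mu=0$, apply this result with the first interval replaced by $[\mu',L_1]$, where $\mu'=\Lambda/(16^mn^2)\le L_1/2$. This leaves $\Lambda$ unchanged and gives $\delta=1/e$. Hence $f(x_n)-f(x^*)\ge\mu'/(2e^2)\ge\mu'/16$. ∎

## 5 Examples and limits

In this section $\mathcal H$ is finite-dimensional.

**Penalized problems.** Let $f(x)=h(x)+\rho\,\varphi(Ax)$, where $h$ and $\varphi$ are $C^2$, with $0\prec\mu I\preceq\nabla^2h\preceq L_1I$ and $I\preceq\nabla^2\varphi\preceq kI$. Suppose the nonzero singular values of $A$ lie in $[\alpha,\beta]$. By Weyl's inequalities, the spectrum of $\nabla^2f$ lies in
$$[\mu,L_1]\cup[\rho\alpha^2,\ \rho k\beta^2+L_1].$$
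As $\rho\to\infty$ with the other data fixed, the usual accelerated bound grows like $\sqrt\rho$. The bound of Corollary 1, after enlarging the intervals to meet (2), grows like $\log\rho$. The method needs neither $A$ nor separate access to the two terms, and $h$ may couple $\ker A$ with its orthogonal complement. Inpainting with a mask $A$ and a small, smooth, strongly convex regularization has this form.

**Moving eigenspaces.** In the plane, let $Q$ be a quadratic form whose Hessian has one eigenvalue in the interior of each of two intervals of $E$. Let $\mathsf R_\theta$ be the rotation by $\theta$, and put
$$f(x)=Q(\mathsf R_{\theta(x)}x),\qquad\theta(x)=\eta\log(1+\|x\|^2).$$
Then $\nabla^2f(x)=\mathsf R_{\theta(x)}^{T}(\nabla^2Q)\,\mathsf R_{\theta(x)}+O(\eta)$ uniformly in $x$. For small $\eta>0$, (S) holds although the eigenvectors turn through all directions.

**Unknown intervals.** Suppose that only $\mu>0$, $L$ and $m$ are known. Drop the gaps with $G_i<8$, and shrink the others to endpoints of the form $2^k\mu$. This multiplies $\Lambda$ by at most $C^m$ and leaves at most $(1+\log_2(L/\mu))^{2m-2}$ candidate sets. Run their solvers in parallel from $y$, and stop as soon as one returns $x$ with $\|\nabla f(x)\|\le\frac12\|\nabla f(y)\|$. By (4) and (5), the correct candidate does so. Halving the gradient thus costs at most $C^m\sqrt{\Lambda/\mu}$ times the number of candidates.

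**Continuity of the Hessian is needed.** No modulus of continuity enters our bounds, yet (S) cannot be weakened to a condition holding almost everywhere. Take the quadratic of Theorem 3 for $E=[\mu,L]$ with $\mu>0$, and write it as $\sum_k\psi_k(x_k)$ in an eigenbasis. On each axis, mark the coordinates of the queries and of the minimizer.

Between consecutive marks, replace $\psi_k'$ by the continuous function with the same end values and successive slopes $\mu,L,\mu$, the two outer pieces having equal length. Use slope $\mu$ beyond the extreme marks. By symmetry, the integral between marks is unchanged. The new function has a Lipschitz gradient, gives the same answers to the method, and has the same minimizer. Its Hessian has spectrum in $\{\mu,L\}$ almost everywhere, so this gap brings no gain.

Our results concern smooth problems only. A gap for $\nabla^2f$ is not inherited by the composite functions $f+g$ that FISTA handles, since restricting $(x,y)\mapsto\frac12\|x\|^2$ to a subspace can produce any eigenvalues in $[0,1]$. We have not optimized the absolute constants, which are large, and we do not determine the exact dependence on $m$.

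## References

[1] Z. Allen-Zhu. How to make the gradients small stochastically: even faster convex and nonconvex SGD. *NeurIPS*, 2018.

[2] H. Attouch and J. Peypouquet. The rate of convergence of Nesterov's accelerated forward-backward method is actually faster than $1/k^2$. *SIAM J. Optim.* 26, 2016.

[3] W. Azizian, D. Scieur, I. Mitliagkas, S. Lacoste-Julien and G. Gidel. Accelerating smooth games by manipulating spectral shapes. *AISTATS*, 2020.

[4] H. H. Bauschke and P. L. Combettes. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed. Springer, 2017.

[5] A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sci.* 2, 2009.

[6] R. I. Boţ, J. Fadili and D.-K. Nguyen. The iterates of Nesterov's accelerated algorithm converge in the critical regimes. arXiv:2510.22715, 2025.

[7] Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford. Accelerated methods for nonconvex optimization. *SIAM J. Optim.* 28, 2018.

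[8] Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points I. *Math. Program.* 184, 2020.

[9] A. Chambolle and Ch. Dossal. On the convergence of the iterates of the "fast iterative shrinkage/thresholding algorithm". *J. Optim. Theory Appl.* 166, 2015.

[10] I. M. Gelfand and M. L. Tsetlin. The principle of nonlocal search in automatic optimization systems. *Dokl. Akad. Nauk SSSR* 137, 1961.

[11] B. Goujaud, D. Scieur, A. Dieuleveut, A. Taylor and F. Pedregosa. Super-acceleration with cyclical step-sizes. *AISTATS*, 2022.

[12] O. Güler. New proximal point algorithms for convex minimization. *SIAM J. Optim.* 2, 1992.

[13] O. Hinder and Y. Jiang. Asymptotic lower bounds for continuous optimization. arXiv:2609.34303, 2026.

[14] U. Jang and E. K. Ryu. Point convergence of Nesterov's accelerated gradient method: an AI-assisted proof. arXiv:2510.23513, 2025.

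[15] J. Kelner, A. Marsden, V. Sharan, A. Sidford, G. Valiant and H. Yuan. Big-Step-Little-Step: efficient gradient methods for objectives with multiple scales. *COLT*, 2022.

[16] G. Lan, Y. Ouyang and Z. Zhang. Optimal and parameter-free gradient minimization methods for convex and nonconvex optimization. arXiv:2310.12139, 2023.

[17] R. D. C. Monteiro and B. F. Svaiter. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. *SIAM J. Optim.* 23, 2013.

[18] A. S. Nemirovski and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[19] Y. Nesterov. A method for solving the convex programming problem with convergence rate $O(1/k^2)$. *Soviet Math. Dokl.* 27, 1983.

[20] S. Oymak. Provable super-convergence with a large cyclical learning rate. *IEEE Signal Process. Lett.* 28, 2021.

[21] R. Plastock. Homeomorphisms between Banach spaces. *Trans. Amer. Math. Soc.* 200, 1974.
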